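# Stronger inapproximability bounds for MIN STEINER TREE by randomized reductions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Approximation in superpolynomial time is of interest for the ratios that polynomial time cannot reach. Boria, Bourgeois, Escoffier and Paschos [5] give exponential schemas for MIN STEINER TREE with ratios close to 1, motivated by the APX-hardness of the problem. However, the range of ratios known to be hard is very short: it ends at $96/95 \approx 1.0105$ [8]. This article extends it in two steps.

- Unless $\mathrm{NP} \subseteq \mathrm{BPP}$, no polytime algorithm, even a randomized one, approximates MIN STEINER TREE within ratio $35/34 \approx 1.0294$ (Proposition 1).
- If in addition the Unique Games Conjecture holds, the same is true for ratio $19/18 \approx 1.0556$ (Proposition 2).

The excess over 1 is thus multiplied by about 2.8 and 5.3, respectively. Both bounds also hold in unweighted graphs. Our reductions are randomized, so we assume $\mathrm{NP} \not\subseteq \mathrm{BPP}$, whereas [8] only assumes $\mathrm{P} \neq \mathrm{NP}$.

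An instance of MIN STEINER TREE consists of a connected graph $G$, nonnegative edge costs and a set $S$ of terminals. One looks for a cheapest tree containing $S$, whose cost we denote by $\mathrm{opt}$. Byrka, Grandoni, Rothvoß and Sanità [6] reach ratio $\ln 4+\epsilon$ in polynomial time, and a ratio below $\ln 4$ has recently been announced [16] (see also [17]). For integer costs of at most $n^{1-\delta}$ bits, an optimal tree can now be found in time $2^{O(n\log\log n/\sqrt{\log n})}$ [9]. On the negative side, APX-hardness goes back to [3]. Explicit bounds were obtained by Thimm [14] and then by Chlebík and Chlebíková [8], using gadgets for linear equations modulo 2. To our knowledge $96/95$ had not been improved, even under the Unique Games Conjecture.

The usual way to encode a covering problem in MIN STEINER TREE represents each set by one nonterminal vertex. This loses most of the gap, because selecting a set then costs no more than attaching a single terminal. We represent each set by a *long path*, and attach its elements along the path *in random order*. Selecting a whole set now costs an amount proportional to its size. A tree may select only some pieces of a path, but it pays for an additional edge for each piece. We show that, in a negative instance, there are too few cheap selections of pieces for any of them to cover all the terminals.

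Several ingredients are known. Trevisan [15] used randomization and a union bound to transfer hardness to instances of bounded degree. Our probability estimates are first moment computations like those for random regular graphs [4]. The hard instances we start from rest on pairwise independence. They come from Chan [7] for the first result, and from the method of Austrin and Mossel [2] (see also [1]) for the second. What is new is the reduction through randomly ordered paths, together with its analysis.

Section 2 describes the reduction. Section 3 proves the bound $35/34$, and Section 4 the bound $19/18$.

Throughout, $n$ is the number of vertices of $G$ and $k=|S|$. A randomized algorithm has ratio $r$ if it returns a Steiner tree which, with probability at least $2/3$, costs at most $r\cdot\mathrm{opt}$.

## 2 Turning hypergraphs into Steiner instances

### 2.1 The construction

A *hypergraph* $H$ of arity $w$ consists of a vertex set $U$ and a list of $N$ hyperedges. A hyperedge is a tuple $h=(h_1,\dots,h_w)\in U^w$. Repetitions are allowed, both in a tuple and in the list. An *incidence* of $u$ is a pair $(h,i)$ with $h_i=u$, and the degree $d_u$ is the number of incidences of $u$. Vertices of degree 0 are discarded.

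We write $\mathbb E_h$ for the average over the list, and $\mathbb E_u$ for the average over $U$ with weights $d_u/(wN)$.

Call $H$ *$\epsilon$-thick* if all degrees are multiples of 4 and
$$\sum_{u}\ln(d_u+1)\le \epsilon N .$$
This implies $|U|\le\epsilon N$. If every hyperedge is repeated $4b$ times, neither average changes, and the sum above becomes at most $w\ln(4b+1)/(4b)$ times the new number of hyperedges. So a constant number of repetitions makes $H$ $\epsilon$-thick, and makes $N$ larger than any given constant.

Given an $\epsilon$-thick hypergraph $H$, an integer $g\in\{1,4\}$ and a number $a\in(0,1)$, the procedure `RandomPaths`$(H,g,a)$ builds the following instance.

1. For each $u\in U$, create a path $P_u$ on $d_u/g$ nonterminal vertices, called *nodes*. Its edges have cost $a$.
2. Independently for each $u$, distribute the incidences of $u$ uniformly at random among the nodes of $P_u$, exactly $g$ to each node.
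3. Create a terminal for each hyperedge $h$. For each $i$, join it by an edge of cost 1 to the node that received $(h,i)$.
4. Create one more terminal, the *root*, and join it to every node by an edge of cost 1.

In Section 3 we add further terminals, each joined to some nodes by edges of cost 1. Lemmas 1 and 2 hold with or without them.

A set $X$ of nodes is a *cover* if every terminal other than the root has a neighbor in $X$. A *run* of $X$ is a maximal sequence of consecutive nodes of a path that all belong to $X$. Let $\rho(X)$ be the number of runs, and set
$$\Phi(X)=a|X|+(1-a)\rho(X).$$
Adding one node to $X$ increases $\Phi(X)$ by at most 1.

**Lemma 1** *We have $\mathrm{opt}=k-1+\min\{\Phi(X): X\text{ is a cover}\}$.*

**Proof.** Let $X$ be a cover. Take the path edges inside its runs, one edge from the root to each run, and one edge from each other terminal to $X$. This is a Steiner tree of cost
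$$a(|X|-\rho(X))+\rho(X)+k-1=k-1+\Phi(X).$$

Conversely, let $T$ be a Steiner tree and $X$ its set of nodes. No two terminals are adjacent, so $X$ is a cover. The tree has $|X|+k-1$ edges. At most $|X|-\rho(X)$ of them have cost $a$, and the others have cost 1. Hence $T$ costs at least $k-1+\Phi(X)$. □

### 2.2 The probability that a given set is a cover

The paths and the function $\Phi$ do not depend on the random choices. We can therefore fix $X$ before Step 2. Let $\beta_u$ be the fraction of the nodes of $P_u$ that belong to $X$, and write
$$\mathrm{KL}(\beta,p)=\beta\ln\frac{\beta}{p}+(1-\beta)\ln\frac{1-\beta}{1-p},$$
where a term with coefficient 0 is 0.

**Lemma 2** *Let $H$ be $\epsilon$-thick, and let $X$ be a fixed set of nodes. For all numbers $p_u\in[0,1]$ such that every $\mathrm{KL}(\beta_u,p_u)$ is finite,*
$$\Pr[X\text{ is a cover}]\le \exp\Big(\epsilon N+\sum_u d_u\,\mathrm{KL}(\beta_u,p_u)\Big)\prod_h\Big(1-\prod_{i=1}^w(1-p_{h_i})\Big).$$

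**Proof.** Mark the incidences that are sent to nodes of $X$. Independently for each $u$, the marked incidences of $u$ form a uniform subset of size $\beta_ud_u$. If $X$ is a cover, then every hyperedge has a marked incidence.

Consider a second experiment, in which each incidence of $u$ is marked independently with probability $p_u$. The probability that every hyperedge has a marked incidence is then the product over $h$ in the statement.

Conditioning the second experiment on each $u$ having exactly $\beta_ud_u$ marks gives the first one. By the standard lower bound on binomial probabilities, this condition has probability at least
$$\prod_u \frac{e^{-d_u\mathrm{KL}(\beta_u,p_u)}}{d_u+1}.$$
We divide by this quantity and use thickness. □

## 3 Excluding ratio 35/34

### 3.1 The instance

We use the following theorem. Let $\Gamma$ be a finite abelian group, and let $w\ge3$. Let $C$ be a proper subgroup of $\Gamma^w$ such that any two coordinates of a uniform element of $C$ are independent and uniform.

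A *system* has disjoint sets of variables $V_1,\dots,V_w$ and a list of constraints. A constraint is a pair $(v,b)$ with $v\in V_1\times\dots\times V_w$ and $b\in\Gamma^w$. For an assignment $f$ of elements of $\Gamma$ to the variables, write $f(v)=(f(v_1),\dots,f(v_w))$.

**Theorem A (Chan [7, Theorem 5.4])** *For every $\epsilon>0$, it is NP-hard to distinguish between the following two cases.*

- *Positive case: some assignment satisfies $f(v)-b\in C$ for at least a $1-\epsilon$ fraction of the constraints.*
- *Negative case: for every assignment, the distribution of $f(v)-b$ over a random constraint is within total variation distance $\epsilon$ of the uniform distribution on $\Gamma^w$.*

In [7], the negative case is expressed by saying that every nontrivial character of $\Gamma^w$ has arbitrarily small bias. The form above follows by Fourier inversion. Weights on constraints can be replaced by repetitions, with an arbitrarily small error.

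Fix $\epsilon=10^{-9}$, $\Gamma=\mathbb F_{16}$ and $w=17$. Let $\ell_1,\dots,\ell_{17}$ be linear forms on $\mathbb F_{16}^2$ whose kernels are the 17 lines through the origin, and set
$$C=\{(\ell_1(t),\dots,\ell_{17}(t)) : t\in\mathbb F_{16}^2\}.$$
Any two of the forms are linearly independent, so Theorem A applies. The kernels cover the plane, so every element of $C$ has a zero coordinate.

Given a system, we build an instance as follows.

1. The vertices of $H$ are the pairs $(v,s)$, where $v$ is a variable and $s\in\Gamma$. For each constraint $(v,b)$ and each $\gamma\in C$, create the hyperedge $h$ with $h_i=(v_i,b_i+\gamma_i)$. Repeat all hyperedges so that $H$ is $\epsilon$-thick.
2. Run `RandomPaths`$(H,4,2/5)$.
3. The 16 paths $P_{(v,s)}$ of a variable $v$ have equal length. For each $j$, call the set of their $j$-th nodes a *column*. For each column, add a terminal joined to its 16 nodes by edges of cost 1.

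Let $M$ be the number of columns. Each column receives 64 incidences, so
$$N=\tfrac{64}{17}M,\qquad k-1=N+M.$$

Call a set $X$ of nodes *admissible* if it meets every column, and define its *excess* as $x=|X|-M$. Because of Step 3, every cover is admissible.

**Lemma 3** *In the negative case, every admissible set $X$ of excess $x$ satisfies*
$$\mathbb E_h\prod_{i=1}^{17}(1-\beta_{h_i})\ \ge\ \frac13-\frac{x}{2M}.$$

**Proof.** Choose one node of $X$ in each column. Write $\beta=\beta'+\beta''$, where $\beta'$ accounts for the chosen nodes and $\beta''$ for the $x$ others. Then
$$\prod_i(1-\beta_{h_i})\ \ge\ \prod_i(1-\beta'_{h_i})-\sum_i\beta''_{h_i}\prod_{j\ne i}(1-\beta'_{h_j}).\tag{1}$$

For each variable $v$, the numbers $\beta'_{(v,s)}$ form a probability distribution on $\Gamma$. Draw $f(v)$ from this distribution, independently for all variables. Independently of $f$, draw a hyperedge $h$, that is, a constraint $(v,b)$ and an element $\gamma\in C$. Let $I_j$ be the indicator of $f(v_j)=b_j+\gamma_j$.

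For any fixed assignment, the vector $f(v)-b-\gamma$ is within distance $\epsilon$ of uniform. The 17 variables of a constraint are distinct, so
$$\mathbb E_h\prod_i(1-\beta'_{h_i})=\Pr[I_1=\dots=I_{17}=0]\ \ge\ (15/16)^{17}-\epsilon.\tag{2}$$

Now fix $i$, and let $m_i=\mathbb E_h\,\beta''_{h_i}$. Given $f$ and the constraint, any two coordinates of $\gamma$ are independent and uniform. Hence $\mathbb E[\beta''_{h_i}I_j]=m_i/16$ for $j\ne i$. We claim that, for distinct $i,j,l$,
$$\mathbb E[\beta''_{h_i}I_jI_l]\le \frac{m_i}{16^2}+16\epsilon.\tag{3}$$

For $v\in V_i$, let $\bar\beta_v$ be the average of $\beta''_{(v,s)}$ over $s$, and set
$$\nu_{(v,s)}=\frac{1+\beta''_{(v,s)}-\bar\beta_v}{16}.$$
For each $v$ this is a probability distribution on $\Gamma$, and $\beta''_{(v,s)}=\bar\beta_v-1+16\,\nu_{(v,s)}$.

The term $\bar\beta_{v_i}-1$ does not depend on $\gamma$, so it contributes exactly $(m_i-1)/16^2$ to the left side of (3). For the other term, redraw the assignment on $V_i$ according to $\nu$. Then $\mathbb E[\nu_{h_i}I_jI_l]$ is the probability that coordinates $i,j,l$ of $f(v)-b-\gamma$ vanish for the new assignment. This is at most $16^{-3}+\epsilon$, and (3) follows.

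Let $Z=\sum_{j\ne i}I_j$. The indicator of $Z=0$ is at most $(Z-1)(Z-2)/2=1-Z+\binom Z2$. There are 16 indices $j\neq i$ and 120 pairs of them. Therefore
$$\mathbb E_h\Big[\beta''_{h_i}\prod_{j\ne i}(1-\beta'_{h_j})\Big]\le m_i\Big(1-\frac{16}{16}+\frac{120}{256}\Big)+1920\epsilon=\frac{15}{32}m_i+1920\epsilon.$$

Finally, $\sum_i m_i=4x/N=17x/(16M)$. Together with (1) and (2), this gives the lower bound
$$\Big(\frac{15}{16}\Big)^{17}-\frac{255}{512}\cdot\frac xM-32641\,\epsilon .$$
The lemma follows since $(15/16)^{17}>0.3338$. □

### 3.2 Counting cheap sets

**Lemma 4** *Let $y=5/12$ and $z=1/160$. Then*
$$\sum_{X\text{ admissible}}y^{|X|-M}z^{\rho(X)}\le e^{\epsilon N}\,1.23^{M}.$$

**Proof.** On the paths of one variable, an admissible set is described by a sequence $A_1,A_2,\dots$ of nonempty subsets of $\Gamma$, one for each column. It has at least $\sum_{j\ge2}|A_j\setminus A_{j-1}|$ runs on these paths.

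Let $\lambda=3.12$, so that $\lambda y=1.3$. Define
$$W_t=\sum_{A_1,\dots,A_t}\lambda^{|A_t|-1}\prod_{j=1}^t y^{|A_j|-1}\prod_{j=2}^t z^{|A_j\setminus A_{j-1}|}.$$
The sum in the statement is a product over the variables, and a variable with $t$ columns contributes a factor of at most $W_t$. Clearly $W_1\le2.3^{16}$.

For a set $A$ of size $m\geq 1$, let
$$\varphi(m)=\sum_{A'\ne\emptyset}1.3^{|A'|-1}z^{|A'\setminus A|}=\frac{2.3^m(1+1.3z)^{16-m}-1}{1.3}.$$
Since $(1+1.3z)^{15}<1.13$, we have $\varphi(1)<1.23$. The formula also gives $\varphi(m+1)\le2.3\,\varphi(m)+1$. As $2.3\,t+1\le\lambda t$ for every real $t\ge1.23$, induction on $m$ yields
$$\varphi(m)\le1.23\,\lambda^{m-1}.$$
Summing over the last set of the sequence, we obtain $W_{t+1}\le1.23\,W_t$.

There are $|U|/16$ variables. The whole sum is therefore at most $2.3^{|U|}\,1.23^M\le e^{\epsilon N}1.23^M$. □

**Proposition 1** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polytime algorithm approximates* MIN STEINER TREE *within ratio $35/34$.*

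**Proof.** Consider first the positive case, with assignment $f$. Let $X$ consist of all the nodes of the paths $P_{(v,f(v))}$. It meets every column, and $\Phi(X)\le\frac25M+|U|$.

If $f(v)-b\in C$, then for every $\gamma\in C$ the vector $f(v)-b-\gamma$ belongs to $C$, so it has a zero coordinate. All the terminals of such a constraint thus have a neighbor in $X$. Adding at most $\epsilon N$ nodes gives a cover. By Lemma 1, whatever the random choices,
$$\mathrm{opt}\le N+M+\tfrac25M+2\epsilon N<5.16471\,M.$$

Consider now the negative case. Let $X$ be admissible, with excess $x$. We apply Lemma 2 with $p=\beta$, then the inequality of arithmetic and geometric means, then Lemma 3:
$$\Pr[X\text{ is a cover}]\le e^{\epsilon N}\Big(\frac23+\frac{x}{2M}\Big)^N.$$
The tangent to the logarithm at $3/4$ gives
$$\ln\Big(\frac23+\frac x{2M}\Big)\le-\ln\frac43-\frac19+\frac{2x}{3M}.$$
Since $\ln\frac43+\frac19>0.3987$ and $N=\frac{64}{17}M$, we get
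$$\Pr[X\text{ is a cover}]\le e^{-1.5M+2.51x}.$$

Suppose that $\Phi(X)\le0.552M$, that is, $\frac25x+\frac35\rho(X)\le0.152M$. Multiplying by $8.5$ gives $3.4x+5.1\rho(X)\le1.292M$. With $y$ and $z$ as in Lemma 4, it follows that
$$\Pr[X\text{ is a cover}]\le e^{-0.208M}\,e^{-0.89x}\,e^{-5.1\rho(X)}\le e^{-0.208M}\,y^xz^{\rho(X)}.$$

We sum over all such $X$, using Lemma 4 and $\ln1.23<0.2071$. The probability that some cover has $\Phi(X)\le0.552M$ is at most $e^{-0.0008M}$, which we may assume to be below $1/3$. Outside this event, Lemma 1 gives
$$\mathrm{opt}>N+1.552M>5.3167\,M>\frac{35}{34}\cdot5.16471\,M.$$

Given an algorithm of ratio $35/34$, run it on the instance and accept if its tree costs at most $5.3167M$. This distinguishes the two cases of Theorem A in polynomial time, with error probability at most $1/3$. □

## 4 Excluding ratio 19/18 under the Unique Games Conjecture

The terminals of the columns are needed in Section 3: without them, the paths of all the variables of $V_1$ would form a cheap cover. They also increase the cost of every solution, which weakens the ratio. The Unique Games Conjecture provides hypergraphs for which they are unnecessary, and for which Lemma 2 can be used with a better choice of $p$.

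### 4.1 The hypergraph

A *unique game* is a bipartite graph with a permutation $\pi_e$ of $\{1,\dots,L\}$ on each edge $e=(s,t)$, where $s$ is the left end. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(t))=\sigma(s)$.

The conjecture [11] states that for every $\eta>0$ there is an $L$ for which the following is NP-hard: distinguish games where some labeling satisfies a $1-\eta$ fraction of the edges from games where none satisfies more than an $\eta$ fraction. One may assume that all left vertices have the same degree [12].

Equip $\{0,1\}^L$ with the product measure in which each bit has mean $\alpha$. For $F:\{0,1\}^L\to[0,1]$ with Fourier coefficients $\hat F(J)$ under this measure, let
$$\mathrm{Inf}_j^{\le D}(F)=\sum_{J\ni j,\ |J|\le D}\hat F(J)^2.$$
This quantity is convex in $F$ and at most 1. Its sum over $j$ is at most $D$.

**Theorem B (Mossel [13], see also [2])** *Let $\mu$ be a distribution on $\{0,1\}^w$ with full support, whose coordinates are pairwise independent and have mean $\alpha$. Let $\xi^1,\dots,\xi^w$ be the rows of a $w\times L$ matrix whose columns are drawn independently from $\mu$. For every $\delta>0$ there are $\tau,D>0$, independent of $L$, with the following property. If $F:\{0,1\}^L\to[0,1]$ satisfies $\mathrm{Inf}_j^{\le D}(F)<\tau$ for all $j$, then*
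$$\Big|\,\mathbb E\prod_{i=1}^wF(\xi^i)-(\mathbb EF)^w\Big|\le\delta.$$

The next lemma is a standard application of this theorem, along the lines of [1, 2]. We give the proof because we need this exact form.

**Lemma 5** *Assume the Unique Games Conjecture. For every $w\ge3$ and every rational $\epsilon\in(0,1)$, it is NP-hard to distinguish between the following two cases for a hypergraph of arity $w$.*

- *Positive case: some set of vertices of total degree $wN/(w-1)$ meets all but at most $\epsilon N$ hyperedges.*
- *Negative case: every $F:U\to[0,1]$ satisfies $\mathbb E_h\prod_iF(h_i)\ge(\mathbb E_uF(u))^w-\epsilon$.*

**Proof.** Let $\alpha=1/(w-1)$. Let $\mu_0$ give probability $\alpha^2$ to the all-ones vector and $\alpha-\alpha^2$ to each of the $w$ unit vectors. These numbers sum to 1, and the coordinates are pairwise independent with mean $\alpha$.

Let $\mu$ be the mixture of $\mu_0$, with weight $1-\epsilon/2$, and of the product measure of mean $\alpha$, with weight $\epsilon/2$. Take $\tau$ and $D$ from Theorem B for $\mu$ and $\delta=\epsilon/2$. Start from a unique game with
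$$\eta<\min\Big\{\frac{\epsilon}{2w},\ \frac{\epsilon\tau^2}{8D}\Big\}.$$

The vertices of the hypergraph are the pairs $(t,\xi)$, where $t$ is a right vertex and $\xi\in\{0,1\}^L$. A random hyperedge is generated as follows.

1. Draw a left vertex $s$, and $w$ independent edges $e_i=(s,t_i)$ at $s$, all uniformly.
2. Draw $\xi^1,\dots,\xi^w$ as in Theorem B.
3. Set $h_i=(t_i,\xi^i\circ\pi_{e_i})$.

All the probabilities have a common denominator of polynomial size, so this distribution can be written as a list of polynomial length. Each $h_i$ consists of the right end of a uniform edge and an independent string of bias $\alpha$. This is also the distribution underlying $\mathbb E_u$.

Suppose that $\sigma$ satisfies a $1-\eta$ fraction of the edges. The set $\{(t,\xi):\xi_{\sigma(t)}=1\}$ has total degree $\alpha wN$. It meets $h$ whenever all the $e_i$ are satisfied and column $\sigma(s)$ of the matrix is nonzero. This fails with probability at most $w\eta+\epsilon/2\le\epsilon$.

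Suppose now that no labeling satisfies more than an $\eta$ fraction of the edges. Given $F$, let $F_t(\xi)=F(t,\xi)$, and let $F_s(\xi)$ be the average of $F_t(\xi\circ\pi_e)$ over the edges $e=(s,t)$. Then
$$\mathbb E_h\prod_iF(h_i)=\mathbb E_s\,\mathbb E\prod_iF_s(\xi^i).$$

Call $s$ *bad* if $\mathrm{Inf}_j^{\le D}(F_s)\ge\tau$ for some $j$, and label a bad vertex with such a $j$. By convexity, at least a $\tau/2$ fraction of its edges $e=(s,t)$ satisfy $\mathrm{Inf}_{\pi_e^{-1}(j)}^{\le D}(F_t)\ge\tau/2$.

Label each $t$ with a random coordinate of influence at least $\tau/2$, if there is one. There are at most $2D/\tau$ such coordinates. At a bad vertex, the expected fraction of satisfied edges is thus at least $\tau^2/(4D)$. By the choice of $\eta$, fewer than an $\epsilon/2$ fraction of the left vertices are bad.

Applying Theorem B to the other left vertices, and then Jensen's inequality, we get
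$$\mathbb E_h\prod_iF(h_i)\ \ge\ \mathbb E_s(\mathbb EF_s)^w-\epsilon\ \ge\ (\mathbb E_uF(u))^w-\epsilon. \qquad □$$

### 4.2 Counting cheap sets

Fix $w=33$ and $\epsilon=10^{-6}$. Take a hypergraph $H$ from Lemma 5, make it $\epsilon$-thick, and run `RandomPaths`$(H,1,2/15)$. The instance has $33N$ nodes, and $k-1=N$.

**Lemma 6** *In the negative case, every fixed set $X$ of nodes satisfies*
$$\Pr[X\text{ is a cover}]\le4^{|X|-N}e^{-0.847N}.$$

**Proof.** We use Lemma 2 with $p_u=\beta_u/(4-3\beta_u)$. Direct computation gives
$$\mathrm{KL}(\beta_u,p_u)=\ln(4-3\beta_u)-(1-\beta_u)\ln4,\tag{4}$$
$$\sum_{j\ge1}\frac1j\Big(\frac34\Big)^j(1-p_u)^j=\ln(4-3\beta_u).\tag{5}$$

We may assume that no factor of the product in Lemma 2 is zero, since otherwise the probability is zero. Set
$$Q=\mathbb E_h\ln\Big(1-\prod_i(1-p_{h_i})\Big),\qquad m_j=\mathbb E_u(1-p_u)^j.$$
We keep the first 60 terms of the series of the logarithm, and apply the negative case to each function $F(u)=(1-p_u)^j$:
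$$Q\le-\sum_{j=1}^{60}\frac1j\,\mathbb E_h\prod_i(1-p_{h_i})^j\le-\sum_{j=1}^{60}\frac{m_j^{33}}{j}+60\epsilon.$$

Let $B=(3/4)^{33/32}$. The tangent to $m\mapsto m^{33}$ at $(3/4)^{j/32}$ gives
$$m_j^{33}\ge33\,(3/4)^jm_j-32B^j.$$
We substitute this bound and extend both sums to all $j\geq 1$. Extending the sum of the terms $B^j/j$ only increases the right side. Extending the other sum causes an error of at most $33\sum_{j>60}(3/4)^j<10^{-5}$. By (5),
$$Q\le-33\,\mathbb E_u\ln(4-3\beta_u)-32\ln(1-B)+60\epsilon+10^{-5}.$$

By Lemma 2, $\frac1N\ln\Pr[X\text{ is a cover}]$ is at most $\epsilon+33\,\mathbb E_u\mathrm{KL}(\beta_u,p_u)+Q$. By (4), the terms $\ln(4-3\beta_u)$ cancel. Since $33\,\mathbb E_u\beta_u=|X|/N$, we are left with
$$\frac1N\ln\Pr[X\text{ is a cover}]\le\Big(\frac{|X|}N-1\Big)\ln4-32\ln\big(4(1-B)\big)+10^{-4}.$$
Finally, $4(1-B)>1.02684$ and $32\ln1.02684>0.8475$. □

**Proposition 2** *Assume the Unique Games Conjecture. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polytime algorithm approximates* MIN STEINER TREE *within ratio $19/18$.*

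**Proof.** In the positive case, take the whole paths of the vertices given by Lemma 5. They contain $33N/32$ nodes and form at most $|U|\le\epsilon N$ runs. Adding at most $\epsilon N$ nodes gives a cover. By Lemma 1, whatever the random choices,
$$\mathrm{opt}\le N+\frac2{15}\cdot\frac{33}{32}N+2\epsilon N<1.138\,N.$$

In the negative case, let $X$ satisfy $\Phi(X)\le0.2015N$. Multiplying by $10.8$ gives
$$1.44|X|+9.36\rho(X)\le2.1762N.$$
Set $y=4e^{-1.44}<0.948$ and $z=e^{-9.36}<8.7\cdot10^{-5}$. By Lemma 6,
$$\Pr[X\text{ is a cover}]\le e^{(2.1762-\ln4-0.847)N}\,y^{|X|}z^{\rho(X)}\le e^{-0.057N}\,y^{|X|}z^{\rho(X)}.$$

A set $X$ is determined by saying, for each of the $33N$ nodes, whether a run starts there and, if so, how long it is. Hence
$$\sum_Xy^{|X|}z^{\rho(X)}\le\Big(1+\frac{zy}{1-y}\Big)^{33N}\le e^{0.053N}.$$

The probability that some cover has $\Phi(X)\le0.2015N$ is therefore at most $e^{-0.004N}$, which we may assume to be below $1/3$. Outside this event,
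$$\mathrm{opt}>1.2015\,N>\frac{19}{18}\cdot1.138\,N.$$
We conclude as in Proposition 1. □

**Remark 1** *The following facts hold for both reductions, assuming the Unique Games Conjecture for the second one.*

1. *The nonterminal vertices induce disjoint paths. So Propositions 1 and 2 apply to Steiner-claw-free instances, which are approximable within $991/732+\epsilon$ [10].*
2. *Multiplying the costs by 5 or by 15 makes them integers, and each edge can then be subdivided into edges of cost 1. So both propositions apply to unweighted graphs. By taking shortest path distances, they also apply to the complete metric instances of [5].*
3. *The instances have polynomial size. So an algorithm reaching either ratio in time $2^{n^{o(1)}}$ would give randomized algorithms with running time of the same form for all of NP.*
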